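# When Is Matching a Registration Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching problem can be rewritten as a registration problem exactly when its energy is a difference of convex (DC) functions. Smooth energies on finite spaces always have such decompositions. On continuous spaces, their existence has been an assumption, verified for special costs. We determine when it holds. All Lipschitz quadratic energies on two compact metric spaces are DC if and only if both spaces carry a majorizing measure, and Talagrand's functional $\gamma_1$ gives the optimal size of the decomposition up to universal constants. In that case, one explicit multiscale entropy decomposes all smooth energies at once, including Gromov–Wasserstein (GW) energies that have no quadratic factorization. Otherwise, an arbitrarily small change of metric produces a GW energy with no registration form. For balanced GW, we prove an exact identity showing that the obstruction lies in the loss function and not in the matched spaces. With real-valued costs, the threshold is Dini continuity of the loss.

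## 1 Introduction

Two shapes can be aligned by searching for a correspondence between their points, or for a transformation that brings one onto the other. The first approach, matching, includes Gromov–Wasserstein (Mémoli, 2011) and its variants. The second, registration, confines the non-convexity to a variable that does not depend on how the inputs are sampled.

Duality connects the two. It was developed for squared Euclidean and inner product costs (Zhang et al., 2024; Sebbouh et al., 2024), then for costs of negative type (Houry et al., 2026a) and finite spaces (Rioux et al., 2026). Houry et al. (2026b) identified the common mechanism: every DC matching energy is an implicit registration problem. For continuous inputs, they show that DC energies are dense, and that entropic problems can be factorized over $L^2$ densities for fixed marginals. They suggest that this structure is intrinsic to quadratic matching. This leaves open which energies are exactly DC, and whether the decompositions available in finite dimension (Hartman, 1959) stay bounded as the resolution grows.

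The closest general result is due to Kalton, Konyagin and Veselý (2008). They characterize DC quadratic forms on Banach spaces by a martingale inequality, the UMD property, and exhibit a form on $\ell_1$ that is not DC. Their criterion can be checked for Hölder kernels on a cube by factoring through a Sobolev space, but it does not identify a geometric threshold or an explicit decomposition. DC programming along Wasserstein geodesics (Luu et al., 2024; Bonet et al., 2026) concerns a different notion of convexity.

**Contribution.** We give a necessary and sufficient condition, with matching quantitative bounds, for unbalanced and semi-balanced matching (Theorem 1). The positive direction is constructive and is not restricted to quadratic energies (Theorem 2). Quadratic factorizations cannot replace this construction (Proposition 1). We then treat balanced GW for each individual loss (Theorem 3). Our tools are the martingale criterion above and the majorizing measures of Fernique (1975) and Talagrand (1987). Multiscale entropies have appeared before, in online algorithms (Bubeck et al., 2018) and generalization bounds (Asadi et al., 2018).

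**Notations.** The compact metric spaces $(\mathcal X,\rho_{\mathcal X})$ and $(\mathcal Y,\rho_{\mathcal Y})$ have at least two points each. Their product $\mathcal Z$ carries the maximum metric $\rho$. Closed balls are written $\mathbb B(x,r)$. The set $\mathcal P(\mathcal Z)$ of probability measures has the weak-* topology. Its subsets $\Pi(\alpha,\cdot)$ and $\Pi(\alpha,\beta)$ fix the first marginal and both marginals, respectively.

A kernel $k$ is *Lipschitz* if it is symmetric and $1$-Lipschitz in each argument. We write $\mathcal E_k(\pi)=\frac12\int k\,\mathrm d\pi\otimes\pi$. The GW energy of two metrics $d_{\mathcal X},d_{\mathcal Y}$ has kernel $(d_{\mathcal X}(x,x')-d_{\mathcal Y}(y,y'))^2$. Finally, $\operatorname{osc}=\sup-\inf$, and $c,C$ are positive universal constants.

## 2 Registration Forms and Majorizing Measures

Let $\mathcal E$ be a continuous energy on a compact convex set $K$ of plans. A *registration form* of $\mathcal E$ is an identity
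$$\mathcal E(\pi)=\inf_{\Gamma}\ \int c_\Gamma\,\mathrm d\pi+\mathbf R(\pi)+\mathbf S(\Gamma)\qquad\text{for all }\pi\in K. \tag{1}$$
Here the costs $c_\Gamma$ are continuous and $\mathbf R$ is convex and lower semi-continuous (lsc). The parameter set and the real-valued penalty $\mathbf S$ are arbitrary.

**Definition 1 (Control).** A *control* of $\mathcal E$ is an lsc function $\mathcal B:K\to\mathbb R$ such that $\mathcal B+\mathcal E$ and $\mathcal B-\mathcal E$ are convex. The energy is *DC* if it has a control, and *continuously DC* if it has a continuous one. Its *DC modulus* is
$$\operatorname{dc}(\mathcal E;K)=\inf\{\operatorname{osc}_K\mathcal B:\ \mathcal B\text{ controls }\mathcal E\}\in[0,\infty].$$

A control gives the decomposition $\mathcal E=(\mathcal E+\mathcal B)-\mathcal B$, and hence (1) by the Fenchel–Moreau theorem. Conversely, (1) makes $\mathbf R-\mathcal E$ finite, convex and lsc, so $2\mathbf R-\mathcal E$ is a control. Thus an energy has a registration form if and only if it is DC.

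**Definition 2 (Regular energy).** A continuous energy on $\mathcal P(\mathcal Z)$ is *regular* if it is twice differentiable inside every segment $\pi_t=\pi+t\sigma$, with
$$\tfrac{\mathrm d^2}{\mathrm dt^2}\mathcal E(\pi_t)=\int k\,\mathrm d\sigma\otimes\sigma$$
for a Lipschitz kernel $k$ that may depend on $\pi_t$.

Up to a scalar factor, this covers GW, its fused and weighted variants with Lipschitz weights, and higher-order energies $\int k\,\mathrm d\pi^{\otimes s}$ with Lipschitz $k$. Hölder kernels are covered by replacing $\rho$ with a power of $\rho$.

**Definition 3 (Majorizing measure).** For $m\in\mathcal P(\mathcal X)$, let
$$I_m(\eta)=\sup_{x\in\mathcal X}\int_0^\eta\log\frac1{m(\mathbb B(x,r))}\,\mathrm dr,\qquad \gamma(\mathcal X)=\inf_m I_m(\infty).$$
The measure $m$ is *majorizing* if $I_m(\infty)<\infty$. It is a *continuous majorizing measure* if also $I_m(\eta)\to0$ as $\eta\to0$.

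The quantity $\gamma$ is the majorizing measure form of Talagrand's $\gamma_1$. With $\sqrt{\log}$ in place of $\log$, these two conditions characterize bounded and continuous Gaussian processes.

**Theorem 1.** *Let either $K=\mathcal P(\mathcal Z)$, in which case both spaces are called free, or $K=\Pi(\alpha,\cdot)$ with $\alpha$ not a Dirac mass, in which case only $\mathcal Y$ is free. For any $\theta\in(0,1]$, the following are equivalent.*

1. *Each free space has a majorizing measure.*
2. *A single bounded function controls all regular energies on $K$.*
3. *The GW energy is DC on $K$ for all metrics with $\rho_{\mathcal X}\le d_{\mathcal X}\le(1+\theta)\rho_{\mathcal X}$ and $\rho_{\mathcal Y}\le d_{\mathcal Y}\le(1+\theta)\rho_{\mathcal Y}$.*

*The equivalence also holds with continuous majorizing measures, a continuous control and continuously DC energies. Moreover, if $\gamma_K$ is the sum of $\gamma$ over the free spaces, then*
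$$c\,\gamma_K\ \le\ \sup_{k\text{ Lipschitz}}\operatorname{dc}(\mathcal E_k;K)\ \le\ \sup_{\mathcal E\text{ regular}}\operatorname{dc}(\mathcal E;K)\ \le\ 48\,\gamma_K. \tag{2}$$

Plain GW energies therefore already detect the obstruction for the whole class of smooth energies. When the source marginal is fixed, the complexity of the source plays no role.

## 3 An Explicit Dual for Regular Matching

Fix probability measures $m_{\mathcal X},m_{\mathcal Y}$ with full support, a property that every majorizing measure has. Let $r_j=2^{-j}\operatorname{diam}\mathcal Z$ for $j\ge0$. We blur a point $x$ at scale $r_j$ with the density
$$q_j(x,w)=\frac{\chi_j(x,w)}{\int\chi_j(x,\cdot)\,\mathrm dm_{\mathcal X}},\qquad \chi_j(x,w)=\min\Big\{1,\Big(2-\frac{\rho_{\mathcal X}(x,w)}{r_j}\Big)_+\Big\}.$$
Two consecutive scales define the embedding
$$\Phi_j(x)=q_j(x,\cdot)\otimes q_{j+1}(x,\cdot)\in L^2(m_{\mathcal X}^{\otimes2}),$$
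and $\Psi_j(y)$ is defined in the same way on $\mathcal Y$. The cross-correlation
$$T_j[\pi]=\int\Phi_j(x)\otimes\Psi_j(y)\,\mathrm d\pi(x,y)$$
is a continuous probability density with respect to $\mathbf m=m_{\mathcal X}^{\otimes2}\otimes m_{\mathcal Y}^{\otimes2}$.

Houry et al. (2026b) build their concave term from squared norms of cross-correlations. We use their entropies. With $H(u)=\int u\log u$, integrated against the reference measure of $u$, set
$$\mathcal B(\pi)=6\sum_{j\ge0}r_jH(T_j[\pi]),\qquad \mathcal B_\alpha(\pi)=6\sum_{j\ge0}r_j\Big(H(T_j[\pi])-H\big(\textstyle\int\Phi_j\,\mathrm d\alpha\big)\Big).$$

**Theorem 2.** *Let $\mathcal E$ be regular.*

1. *If $m_{\mathcal X}$ and $m_{\mathcal Y}$ are majorizing, then $\mathcal B$ controls $\mathcal E$ on $\mathcal P(\mathcal Z)$, and $0\le\mathcal B\le48\,(I_{m_{\mathcal X}}(\infty)+I_{m_{\mathcal Y}}(\infty))$.*
2. *If $m_{\mathcal Y}$ is majorizing, then $\mathcal B_\alpha$ controls $\mathcal E$ on $\Pi(\alpha,\cdot)$, and $0\le\mathcal B_\alpha\le48\,I_{m_{\mathcal Y}}(\infty)$.*

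*These controls are continuous when the majorizing measures are. In the first case, for every convex constraint term $\mathcal R$,*
$$\inf_\pi\ \mathcal E(\pi)+\mathcal R(\pi)=\inf_\Gamma\inf_\pi\ -\int\sum_j6r_j\langle\Phi_j(x),\Gamma_j\Psi_j(y)\rangle\,\mathrm d\pi+\mathbf R(\pi)+\mathbf S(\Gamma), \tag{3}$$
*where $\mathbf R=\mathcal E+\mathcal B+\mathcal R$ and $\mathbf S(\Gamma)=\sum_j6r_j\log\int e^{\Gamma_j}\mathrm d\mathbf m$ are convex. The $\Gamma_j$ range over continuous integral kernels, finitely many of which are nonzero.*

The embeddings and the penalty $\mathbf S$ depend neither on the energy nor on the input measures. Alternating minimization has a convex $\pi$-step and the closed-form update $\Gamma_j=\log T_j[\pi]$, understood as a limit of admissible kernels.

The use of a non-quadratic control is necessary. Recall that a *factorization* of $k$ is an identity $k(z,z')=\langle A(z),A(z')\rangle-\langle B(z),B(z')\rangle$, with $A$ and $B$ continuous and Hilbert-valued.

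**Proposition 1.** *Let $D\ge3$, let $n\geq2$ be a power of two, and let $\mathcal X=\mathcal Y=\{1/n,\dots,1\}^D$, with $N=n^D$ points. There is a metric within a factor $2$ of the Euclidean one such that every factorization of its GW kernel satisfies*
$$\max_z\|A(z)\|^2=\max_z\|B(z)\|^2\ \ge\ N^{1-2/D}/144.$$
*The DC modulus of the same energy is bounded in terms of $D$ alone.*

The quantity $\max_z\|A(z)\|^2$ enters the smoothness constant, and hence the iteration bound, of the entropic solver of Houry et al. (2026b). No choice of factorization keeps it bounded on these inputs.

## 4 The Balanced Gromov–Wasserstein Case

Fixing both marginals changes the answer for GW. We allow the costs to take values in a compact metric space $\mathcal W$, as in Bauer et al. (2024). Given a continuous loss $L:\mathcal W^2\to\mathbb R$, an *instance* consists of compact metric spaces $\mathcal X,\mathcal Y$, probability measures $\alpha,\beta$ on them, and continuous symmetric $\mathcal W$-valued costs $c_{\mathcal X},c_{\mathcal Y}$. We compare its energy $\mathcal G$ with the bilinear form of the loss:
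$$\mathcal G(\pi)=\frac12\int L\big(c_{\mathcal X}(x,x'),c_{\mathcal Y}(y,y')\big)\,\mathrm d\pi\otimes\pi,\qquad \mathcal L(\mu,\nu)=\frac12\int L\,\mathrm d\mu\otimes\nu.$$

**Theorem 3.** *For every continuous loss $L$,*
$$\sup_{\text{instances}}\operatorname{dc}\big(\mathcal G;\Pi(\alpha,\beta)\big)=\operatorname{dc}\big(\mathcal L;\mathcal P(\mathcal W)\times\mathcal P(\mathcal W)\big).$$
*The supremum is unchanged if it is restricted to finite spaces with uniform marginals.*

For the squared loss on $[0,1]$, $\mathcal L$ is an affine function minus the product of the means of $\mu$ and $\nu$, so it has a quadratic control. The proof then recovers the classical convex relaxation of graph matching (see Zaslavskiy et al., 2009). For general losses, Theorems 1 and 3 combine as follows.

**Corollary 1.** *Balanced GW energies with $\mathcal W$-valued costs are DC, for all instances and all losses that are $1$-Lipschitz in each argument, if and only if $\mathcal W$ has a majorizing measure. Their DC modulus is then at most $96\,\gamma(\mathcal W)$.*

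## 5 Applications

**Finite-dimensional data.** Let $N(r)$ be the covering number of a space at radius $r$, and suppose $\int_0^1\log N(r)\,\mathrm dr<\infty$. Put weight $2^{-j}$ on the uniform measure of a minimal net at scale $2^{-j}\operatorname{diam}$, for $j\geq1$. This gives a continuous majorizing measure. It also gives $\gamma\le CD\operatorname{diam}$ for every compact subset of $\mathbb R^D$, whatever its cardinality.

Finite box dimension survives taking powers of the metric. Hence every Hölder kernel on such spaces gives a continuously DC energy. This includes $|d_{\mathcal X}^q-d_{\mathcal Y}^q|^p$ for all $p,q>0$ and all compact Riemannian manifolds.

**Spaces of rotations.** A factorization of a GW kernel, restricted to $\mathcal X\times\{y\}$, makes the integral operator with kernel $d_{\mathcal X}^2$ trace class. Ma and Stepanov (2024) show that this fails on $\mathbb{RP}^3\cong SO(3)$ with its geodesic distance. Geodesic GW on rotations therefore has no factorization, yet it has the exact registration form (3).

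**The Dini threshold.** Let $\omega$ be continuous, concave and strictly increasing, with $\omega(0)=0$. Equip a $D$-dimensional cube or torus with the metric $\omega(|x-x'|)$.

For Lebesgue measure, the integrand of Definition 3 at $r=\omega(s)$ is at most $D\log(1/s)+O_D(1)$. For any measure, its average over $x$ is at least $D\log(1/s)-O_D(1)$, by Jensen's inequality and Fubini's theorem. A majorizing measure thus exists, and can be taken continuous, exactly when
$$\int_0^1\log(1/s)\,\mathrm d\omega(s)=\int_0^1\frac{\omega(s)}s\,\mathrm ds<\infty. \tag{4}$$
By Theorem 1, (4) is necessary and sufficient for all kernels with modulus $\omega$ on cubes to give DC energies. By Corollary 1, it is also necessary and sufficient for all losses with modulus $\omega$ on $[0,1]^2$ to give DC balanced GW energies on arbitrary compact spaces.

**Balanced matching with general kernels.** Theorem 2 gives
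$$\operatorname{dc}(\mathcal E;\Pi(\alpha,\beta))\le48\min\{\gamma(\mathcal X),\gamma(\mathcal Y)\}$$
for every regular energy. This is sharp up to constants when $\mathcal X=\mathcal Y$ is a compact abelian group with an invariant metric and Haar marginals. Indeed, send $\nu\in\mathcal P(\mathcal Y)$ to the law of $(x,x+\xi)$, with $x$ Haar and $\xi\sim\nu$ independent. This affine map pulls the energy of $\kappa(y-x,y'-x')$ back to $\mathcal E_\kappa$, to which Lemmas 2 to 4 below apply.

**Variable mass.** Plans of mass at most $M$ become probability measures after we divide by $M$, add an isolated point to each space, and put the missing mass on the new pair. A Lipschitz kernel extended by zero remains Lipschitz up to a factor. Our existence results for quadratic energies therefore hold on these sets too.

## 6 Conclusion

Matching is exactly registration under a geometric condition that covers all finite-dimensional data, and this condition is sharp. Reaching it requires an entropic penalty on the transformation in place of a quadratic one. For balanced GW, the condition moves from the matched spaces to the space of cost values.

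Two questions remain open. For balanced problems with general kernels, we prove a matching lower bound only on groups. We also make no running-time claim: the $\pi$-step of (3) is convex, but it is not a standard optimal transport problem.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 2.**

*Size and continuity.* The density $\Phi_j(x)$ is bounded by $m_{\mathcal X}(\mathbb B(x,r_{j+1}))^{-2}$. Since $r_{j+1}-r_{j+2}=r_j/4$,
$$6r_jH(\Phi_j(x))\le48\int_{r_{j+2}}^{r_{j+1}}\log\frac1{m_{\mathcal X}(\mathbb B(x,r))}\,\mathrm dr, \tag{5}$$
and likewise for $\Psi_j(y)$. Convexity of $H$ gives
$$0\le H(T_j[\pi])\le\int\big(H(\Phi_j(x))+H(\Psi_j(y))\big)\,\mathrm d\pi.$$

If $\pi\in\Pi(\alpha,\cdot)$, the first marginal of $T_j[\pi]$ is $u_j=\int\Phi_j\,\mathrm d\alpha$, and $u_j\otimes1=\int\Phi_j(x)\otimes1\,\mathrm d\pi$. Joint convexity of relative entropy then gives
$$0\le H(T_j[\pi])-H(u_j)=\mathrm{KL}\big(T_j[\pi]\,\|\,u_j\otimes1\big)\le\int H(\Psi_j(y))\,\mathrm d\pi.$$

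Summing (5) under these integrals proves both bounds of the theorem. The same bounds hold for the tails $j\ge J$, with $I_m(r_{J+1})$ in place of $I_m(\infty)$.

If $\pi_n\rightharpoonup\pi$, then $T_j[\pi_n]\to T_j[\pi]$ pointwise and boundedly. Each term of the two series is therefore continuous and nonnegative, so the sums are lsc. For continuous majorizing measures the series converge uniformly, so the sums are continuous.

*A chaining inequality.* Let $\sigma$ be a difference of two probability measures on $\mathcal Z$, and let $k$ be a Lipschitz kernel. We claim that
$$\Big|\int k\,\mathrm d\sigma\otimes\sigma\Big|\le Q(\sigma):=6\sum_jr_j\|T_j[\sigma]\|_{L^1(\mathbf m)}^2. \tag{6}$$

For $z=(x,y)$, let $P_j(z)$ be the product of the blurred versions of $x$ and $y$ at scale $r_j$. It is a probability measure supported in $\mathbb B(z,2r_j)$. Put $\sigma_j=\int P_j(z)\,\mathrm d\sigma(z)$. Since $P_0$ is constant, $\sigma_0=0$. Moreover,
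$$\Big|\int k\,\mathrm d\sigma_j\otimes\sigma_j-\int k\,\mathrm d\sigma\otimes\sigma\Big|\le4r_j\|\sigma\|_{\rm TV}^2\longrightarrow0.$$

The signed measure $\tau_j=\int P_j(z)\otimes P_{j+1}(z)\,\mathrm d\sigma(z)$ has marginals $\sigma_j$ and $\sigma_{j+1}$. Its total variation is $\|T_j[\sigma]\|_1$, and it is supported on pairs $(w,v)$ with $\rho(w,v)\le3r_j$. Hence
$$\int k\,\mathrm d\sigma_{j+1}^{\otimes2}-\int k\,\mathrm d\sigma_j^{\otimes2}=\iint\big(k(v,v')-k(w,w')\big)\,\mathrm d\tau_j(w,v)\,\mathrm d\tau_j(w',v')$$
has absolute value at most $6r_j\|T_j[\sigma]\|_1^2$. Summing over $j$ proves (6).

*Convexity.* Along a segment $\pi_t=\pi+t\sigma$, the Cauchy–Schwarz inequality gives, for $0<t<1$,
$$\frac{\mathrm d^2}{\mathrm dt^2}H(T_j[\pi_t])=\int\frac{T_j[\sigma]^2}{T_j[\pi_t]}\,\mathrm d\mathbf m\ge\|T_j[\sigma]\|_1^2.$$
Here $0/0=0$, and differentiation under the integral is justified by $|T_j[\sigma]|\le T_j[\pi_t]/\min(t,1-t)$.

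Thus $\mathcal B(\pi_t)-t^2Q(\sigma)/2$ is a convergent sum of convex functions on $[0,1]$. By (6), $t^2Q(\sigma)/2\pm\mathcal E(\pi_t)$ is convex too. Adding them shows that $\mathcal B\pm\mathcal E$ is convex. The argument for $\mathcal B_\alpha$ is identical.

*Registration form.* The Gibbs variational principle reads
$$H(u)=\sup_{\Gamma\text{ continuous}}\ \int\Gamma u\,\mathrm d\mathbf m-\log\int e^\Gamma\mathrm d\mathbf m.$$
Apply it to each term of the subtracted $\mathcal B$ in $\mathcal E=(\mathcal E+\mathcal B)-\mathcal B$. The terms are nonnegative and $\Gamma_j=0$ contributes zero, so finitely supported sequences suffice. This gives (3). ∎

**Proof of Proposition 1.** Let $S$ be the symmetric Sylvester–Hadamard matrix of order $N$ with its diagonal replaced by zeros. For $x\ne x'$, put
$$d_\pm(x,x')=|x-x'|+\frac{3\pm S_{xx'}}{4n}.$$
The added term lies in $[1/(2n),1/n]$, so both $d_\pm$ are metrics within a factor $2$ of the Euclidean one.

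Let $P$ be the orthogonal projection onto vectors of mean zero, and let $\|\cdot\|_*$ be the nuclear norm. A Hadamard matrix has $N$ singular values equal to $\sqrt N$. Compressing it by $P$ subtracts two rank-one matrices of norm at most $\sqrt N$, and its diagonal has nuclear norm $N$. Since $N\ge8$,
$$\|PSP\|_*\ge N^{3/2}-2\sqrt N-N\ge N^{3/2}/3.$$
As $d_+-d_-=S/(2n)$, one of the two metrics, say $d$, has $\|PdP\|_*\ge N^{3/2}/(12n)$.

Its GW kernel satisfies $(P\otimes P)k(P\otimes P)=-2\,PdP\otimes PdP$. Therefore $\|k\|_*\ge N^3/(72n^2)$. Any factorization has $\|A(z)\|=\|B(z)\|$, because $k(z,z)=0$. Hence $\|k\|_*\le2N^2\max_z\|A(z)\|^2$, which gives the lower bound.

The last claim follows from Theorem 2 and the bound $\gamma\le CD\operatorname{diam}$ of Section 5. ∎

### A.2 Martingales and trees

A *martingale* in $K$ is a finite binary tree with labels $\pi_u\in K$, such that $\pi_u=(\pi_{u0}+\pi_{u1})/2$ at each internal node $u$. With $|u|$ the depth of $u$, the *gaps* and the *variation* of $\mathcal E$ along it are
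$$\Delta_u\mathcal E=\tfrac12\big(\mathcal E(\pi_{u0})+\mathcal E(\pi_{u1})\big)-\mathcal E(\pi_u),\qquad V=\sum_u2^{-|u|}|\Delta_u\mathcal E|.$$
The next lemma adapts Lemma 2.4 of Kalton et al. (2008) to compact convex sets.

**Lemma 1.** *For any control $\mathcal B$, the variation $V$ is at most the oscillation of $\mathcal B$ over the labels. Moreover, $\operatorname{dc}(\mathcal E;K)=\sup V$, the supremum being over all martingales. If $\mathcal E$ is quadratic and DC, this supremum is finite.*

*Proof.* A control satisfies $|\Delta_u\mathcal E|\le\Delta_u\mathcal B$. The sum $\sum_u2^{-|u|}\Delta_u\mathcal B$ telescopes to an average of $\mathcal B$ over the leaves minus its value at the root. This proves the first claim and $\operatorname{dc}\ge\sup V$.

Suppose $V^*=\sup V$ is finite, and let $U(\pi)\in[0,V^*]$ be the supremum over martingales rooted at $\pi$. Joining two martingales under a new root shows that both functions $-U\pm\mathcal E$ are midpoint convex. They are bounded, hence convex. Since $\mathcal E$ is continuous, the lsc envelope of $-U$ is a control. Its oscillation is at most $V^*$.

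Finally, let $\mathcal B$ be any control of a quadratic energy. It is bounded below by compactness. By Baire's theorem, one of the closed sets $\{\mathcal B\le n\}$ has an interior point $\pi^*$ relative to $K$. It then contains $(1-t)\pi^*+tK$ for some $t>0$. This homothety multiplies all gaps by $t^2$, so the first claim bounds $t^2V$ uniformly. ∎

A *separated tree* in $E\subset\mathcal Y$ is a finite binary tree whose leaves are distinct points of $E$. Its internal nodes carry weights $a_u>0$ that do not increase away from the root. Two leaves with last common ancestor $u$ must be at distance at least $a_u$. The *size* of the tree is the smallest sum of weights along a root-to-leaf path, a single leaf having size zero.

Let $t(E)$ be the supremum of these sizes. Let $\gamma(E)$ be as in Definition 3, with the supremum restricted to $E$ and $m\in\mathcal P(\mathcal Y)$. The following bound is a version of the partitioning argument of Talagrand (1992).

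**Lemma 2.** *For nonempty compact $E$, $\gamma(E)\le100\,t(E)$.*

*Proof.* We may assume that $\operatorname{diam}E=1$ and $t=t(E)<\infty$. A tree with two leaves gives $t\ge1$. Put $s_j=4^{-j}$. For $F\subset E$, let $t_j(F)\le t$ be the supremum of sizes of trees in $F$ whose weights are all at most $s_{j+1}/2$.

We build nested finite partitions $\mathcal F_j$, starting with $\mathcal F_0=\{E\}$. To split $F\in\mathcal F_j$, set $R_1=F$. While $R_i$ is nonempty, choose $y_i\in R_i$ such that $G_i=R_i\cap\mathbb B(y_i,s_{j+2})$ satisfies
$$t_{j+2}(G_i)\ge\sup_{y\in R_i}t_{j+2}\big(R_i\cap\mathbb B(y,s_{j+2})\big)-s_j.$$
The $i$-th child of $F$ is $F_i=R_i\cap\mathbb B(y_i,s_{j+1})$, and $R_{i+1}=R_i\setminus F_i$. The $y_i$ are $s_{j+1}$-separated, so the process stops. The sets $G_i$ are at mutual distance at least $s_{j+1}/2$.

Let $F'\in\mathcal F_{j+2}$ lie in $F_i$. It is contained in a ball of radius $s_{j+2}$ centered at one of its points, and $F'\subset R_l$ for $l\le i$. Thus $t_{j+2}(G_l)\ge t_{j+2}(F')-s_j$ for $l\le i$. Join trees in the first $2^{\lfloor\log_2i\rfloor}$ sets $G_l$ by a complete binary tree with all weights equal to $s_{j+1}/2$. This gives
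$$t_j(F)\ge\frac{s_j}8\lfloor\log_2i\rfloor+t_{j+2}(F')-s_j.$$

Fix $y\in E$, and let $i_j$ be the index of the child containing $y$ when its cell in $\mathcal F_j$ is split. Summing the last inequality over $j$ yields $\sum_js_j\lfloor\log_2i_j\rfloor\le8(2t+4/3)$. Consequently,
$$\sum_js_j\log(4i_j^2)\le41\,t.$$

Set $w(E)=1$ and $w(F_i)=w(F)/(4i^2)$. The children of a cell carry less than half of its weight, so the weights of all cells of positive depth sum to at most $1$. Hence some probability measure $m$ on $E$ satisfies $m(F)\ge w(F)$ for every cell.

For $2s_j\le r<2s_{j-1}$, the ball $\mathbb B(y,r)$ contains the cell of $y$ in $\mathcal F_j$. Therefore
$$\int_0^\infty\log\frac1{m(\mathbb B(y,r))}\,\mathrm dr\le\sum_{j\ge1}\frac32s_{j-1}\sum_{l<j}\log(4i_l^2)=2\sum_ls_l\log(4i_l^2)\le82\,t.\qquad∎$$

A separated tree defines a martingale $(\mu_u)$ in $\mathcal P(\mathcal Y)$, obtained by placing Dirac masses at the leaves and averaging. We now perturb the metric so that every node has a large gap.

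**Lemma 3.** *Consider a separated tree in $\mathcal Y$ with size $S>0$, root weight $a$ and leaf set $\Lambda$. Let $\theta\in(0,1]$. Let $f$ be continuous, with $|f(s)-f(s')|\ge\lambda|s-s'|$ on $[0,2\operatorname{diam}\Lambda]$ for some $\lambda>0$. There are finitely many $\theta$-Lipschitz functions $\phi$ on $\mathcal Y$, vanishing at distance at least $a/4$ from $\Lambda$, with the following property. For $e(y,y')=\max_\phi|\phi(y)-\phi(y')|$, the energy of the kernel $f(\rho_{\mathcal Y}+e)$ has variation at least $\lambda\theta S/64$ along $(\mu_u)$.*

*Proof.* For distinct leaves with last common ancestor $u$, set $e=b_u$, where $b_u\in\{\theta a_u/8,\theta a_u/4\}$ will be chosen below. Any triangle of leaves has two sides equal to some $b_u$ and a third at most $\theta a_u/4\le2b_u$. So $e$ is a metric on $\Lambda$, and $e\le\theta\rho_{\mathcal Y}$.

For $p\in\Lambda$, put
$$\phi_p(y)=\max_{p'\in\Lambda}\big(e(p,p')-\theta\rho_{\mathcal Y}(y,p')\big)_+.$$
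These functions are $\theta$-Lipschitz, vanish where required, and equal $e(p,\cdot)$ on $\Lambda$. The formula in the statement therefore extends $e$ to $\mathcal Y$.

The gap at $u$ equals
$$\frac18\int f(\rho_{\mathcal Y}+e)\,\mathrm d(\mu_{u0}-\mu_{u1})^{\otimes2}=c_u-\frac14\int f(\rho_{\mathcal Y}+b_u)\,\mathrm d\mu_{u0}\otimes\mu_{u1},$$
where $c_u$ depends only on the choices strictly below $u$. The function $f$ is monotone on the relevant interval, so the two choices of $b_u$ give gaps that differ by at least $\lambda\theta a_u/32$.

Working upwards from the leaves, choose $b_u$ so that the gap has absolute value at least $\lambda\theta a_u/64$. The sum $\sum_u2^{-|u|}a_u$ is an average of path sums, so it is at least $S$. ∎

**Lemma 4.** *Suppose $\mathcal Y$ has no continuous majorizing measure. Let $\theta\in(0,1]$, and let $f$ be $C^1$ with $f'(0)\ne0$. There exist a metric $d$ with $\rho_{\mathcal Y}\le d\le(1+\theta)\rho_{\mathcal Y}$, a point $y^*$, radii $\delta_n\to0$, and martingales in $\mathcal P(\mathbb B(y^*,\delta_n))$ with Dirac leaves, along which the variations $V_n$ of $\mathcal E_{f(d)}$ satisfy $\inf_nV_n>0$. If $\mathcal Y$ has no majorizing measure, one can arrange $V_n\to\infty$.*

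*Proof.* We first localize. Suppose that $\gamma(\mathbb B(y,\delta))\to0$ as $\delta\to0$, for every $y$. For each $n$, cover $\mathcal Y$ by $M_n$ balls with $\gamma<2^{-n}$, and let $m_n$ be the average of measures witnessing these bounds. Then $m=\sum_n2^{-n}m_n$ satisfies
$$I_m(\eta)\le\eta\log(2^nM_n)+2^{-n}\qquad\text{for all }n.$$
It would be a continuous majorizing measure. Hence some $y^*$ has $\inf_\delta\gamma(\mathbb B(y^*,\delta))>0$. If $\gamma(\mathcal Y)=\infty$, the same averaging over a single finite cover shows that $y^*$ can be chosen with $\gamma(\mathbb B(y^*,\delta))=\infty$ for all $\delta>0$.

By Lemma 2, all these balls contain trees of size bounded away from zero, and of arbitrarily large size in the second case. Choose such trees inductively in balls $\mathbb B(y^*,\delta_n)$, with $\delta_1$ small. In the second case, take the $n$-th size to be at least $n$.

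Let $a_n\le2\delta_n$ be the root weight of the $n$-th tree. The leaf sets of its two subtrees are $a_n$-separated, so one of them is at distance at least $a_n/2$ from $y^*$. Keep that subtree, which reduces the size by at most $2\delta_n$.

Apply Lemma 3 to it with $\lambda=|f'(0)|/2$, which is legitimate for $\delta_1$ small enough. Its leaves lie in the annulus
$$\{a_n/4\le\rho_{\mathcal Y}(\cdot,y^*)\le2\delta_n\},$$
and its functions $\phi$ vanish outside that annulus. Taking $\delta_{n+1}<a_n/8$ makes the annuli disjoint.

Finally, set $d(y,y')=\rho_{\mathcal Y}(y,y')+\sup_\phi|\phi(y)-\phi(y')|$, with the supremum over the functions of all stages. On the $n$-th leaf set, only the functions of stage $n$ contribute. Lemma 3 thus gives the required variations. ∎

### A.3 Proofs of Section 2

**Proof of Theorem 1.** Theorem 2 gives (1)⇒(2), in both versions, and the last inequality of (2). The GW kernels of item 3 are multiples of Lipschitz kernels, so item 2 implies item 3.

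Suppose that item 1 fails. By symmetry, we may assume that it fails for $\mathcal Y$. If $K=\mathcal P(\mathcal Z)$, choose any non-Dirac $\alpha$. The map $\nu\mapsto\alpha\otimes\nu$ is affine with values in $K$. For $d_{\mathcal X}=\rho_{\mathcal X}$ and $d_{\mathcal Y}=d$, it pulls the GW energy back to $\mathcal E_{f(d)}$, where
$$f(s)=\int(\rho_{\mathcal X}-s)^2\,\mathrm d\alpha\otimes\alpha,\qquad f'(0)=-2\int\rho_{\mathcal X}\,\mathrm d\alpha\otimes\alpha<0.$$

Take $d$ from Lemma 4. If $\mathcal Y$ has no majorizing measure, then $V_n\to\infty$, and the energy is not DC by Lemma 1. If it has no continuous one, then $\inf_nV_n>0$, while all labels of the $n$-th martingale converge to $\alpha\otimes\delta_{y^*}$. By the first claim of Lemma 1, no control is continuous at that plan. Item 3 therefore fails in the corresponding version.

It remains to prove the lower bound. Apply Lemma 3 with $\theta=1$ and $f(s)=s/2$. The kernel $\frac12(\rho_{\mathcal Y}+e)(y,y')$ is Lipschitz on $\mathcal Z$, and has variation at least $S/128$ along $(\alpha\otimes\mu_u)$. Lemmas 1 and 2 give
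$$\sup_k\operatorname{dc}(\mathcal E_k;K)\ge\gamma(\mathcal Y)/12800.$$
The same bound holds for $\mathcal X$ when it is free. ∎

### A.4 Proofs of Section 4

**Proof of Theorem 3.** By Lemma 1, it suffices to compare variations.

*Upper bound.* Disintegrate $\pi\in\Pi(\alpha,\beta)$ in both directions, writing $\pi_x$ for the law of $y$ given $x$, and $\pi^{y'}$ for the law of $x'$ given $y'$. Set
$$\mu_{x,y'}=c_{\mathcal X}(x,\cdot)_\#\pi^{y'},\qquad\nu_{x,y'}=c_{\mathcal Y}(\cdot,y')_\#\pi_x.$$
Using one disintegration for each copy of $\pi$ gives
$$\mathcal G(\pi)=\iint\mathcal L(\mu_{x,y'},\nu_{x,y'})\,\mathrm d\alpha(x)\,\mathrm d\beta(y'). \tag{7}$$

Given a martingale of couplings, disintegrate its leaves. All labels have the same marginals, so averaging these disintegrations gives disintegrations of the internal labels. For each $(x,y')$, the pairs $(\mu_{x,y'},\nu_{x,y'})$ then form a martingale in $\mathcal P(\mathcal W)^2$. By (7) and the triangle inequality, the variation of $\mathcal G$ is at most the average of the corresponding variations of $\mathcal L$.

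*Lower bound.* Take a martingale $(\mu_u,\nu_u)$ in $\mathcal P(\mathcal W)^2$. We normalize it in three steps.

First, approximate each leaf by a pair of uniform measures on $2^q$ points, allowing repetitions. The variation changes arbitrarily little. Split these leaves further until they are pairs of Dirac masses, which cannot decrease the variation.

Second, make the tree complete by adding idle steps, in which both children copy their parent.

Third, replace each step by two. Split and then idle if the gap is nonnegative; idle and then split otherwise. This standard device from martingale transforms (see Burkholder, 1984) preserves the variation and gives all gaps at a given depth the same sign.

The leaves are now pairs $(\delta_{a(\xi)},\delta_{b(\xi)})$ indexed by $\xi\in G=(\mathbb Z/2)^n$. The variation is $\sum_{t<n}|g_{t+1}-g_t|$, where
$$g_t=2^{-t}\sum_{|u|=t}\mathcal L(\mu_u,\nu_u)=\tfrac12\,\mathbb E\,L\big(a(\xi),b(\xi+\eta_t)\big).$$
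Here $\xi$ is uniform on $G$, and $\eta_t$ is independent and uniform among the strings whose first $t$ digits vanish.

Let $\mathcal X=\mathcal Y=G$ with uniform marginals, and choose the symmetric costs
$$c_{\mathcal X}(x,x')=a(x+x'),\qquad c_{\mathcal Y}(y,y')=b(y+y').$$
For a prefix $v$ of length $t$, let $\pi_v$ be the law of $(x,x+\zeta)$, where $x$ is uniform and $\zeta$ is an independent uniform extension of $v$. These couplings form a martingale.

For two independent samples from $\pi_v$, the sum $x+x'$ is uniform and independent of $\zeta+\zeta'$, which has the law of $\eta_t$. Hence $\mathcal G(\pi_v)=g_t$. The variation of $\mathcal G$ along $(\pi_v)$ is therefore exactly $\sum_{t<n}|g_{t+1}-g_t|$. ∎

**Proof of Corollary 1.** Suppose $\gamma(\mathcal W)<\infty$. On $\mathcal W\times\mathcal W$, the kernel
$$k\big((s,t),(s',t')\big)=\tfrac12\big(L(s,t')+L(s',t)\big)$$
is Lipschitz, and $\mathcal E_k(\pi)$ equals $\mathcal L$ evaluated at the marginals of $\pi$. Any martingale of pairs lifts to a martingale of plans, by taking product measures at the leaves and averaging. Theorem 2 and Lemma 1 give $\operatorname{dc}(\mathcal L;\mathcal P(\mathcal W)^2)\le96\,\gamma(\mathcal W)$, and Theorem 3 concludes.

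Conversely, suppose $\gamma(\mathcal W)=\infty$. Lemma 4, with $\theta=1$ and $f(s)=s/2$, gives a Lipschitz loss $L=d/2$ and martingales with Dirac leaves that concentrate at a point $w^*$. After passing to a subsequence, $V_n\ge8^n$.

Apply the construction in the proof of Theorem 3 to the pairs $(\mu_u,\mu_u)$. No approximation is needed, since the leaves are already Dirac masses. We obtain finite instances $G_n$ with variations $V_n$, whose costs converge uniformly to $w^*$.

Let $\mathcal X=\mathcal Y$ be the one-point compactification of $\bigsqcup_nG_n$, and give $G_n$ total mass $2^{-n}$, spread uniformly. Extend both costs by $w^*$ outside the diagonal blocks. They are then continuous.

Run the $n$-th martingale inside its block, and use the identity coupling in all other blocks. Interactions between distinct blocks are constant, so the variation is $4^{-n}V_n\to\infty$. By Lemma 1, this balanced GW energy is not DC. ∎
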